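# The Optimal Dependence on the Number of Components in Dimension-Independent Sampling from Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Dong, Zou and Zhang (2024) show that the Langevin algorithm with prior diffusion samples an equal-weight mixture of $K$ unit Gaussians, with means of norm at most $R$, at a cost independent of the dimension. Their bound grows as $K^4$ and exponentially in $R^2$. We study how far any algorithm can improve it. For large $R$, we prove that $\Theta(K)$ value and gradient queries are necessary and sufficient. For arbitrary weights, we locate the radius at which the linear cost sets in: the complexity is $K^{1-o(1)}$ if and only if $R^2/\log K\to\infty$. When $R^2=\rho\log K$ for a fixed $\rho\ge4$, we give a sampler based on prior diffusion that uses $\tilde O(K^{1-2/\rho})$ queries. The linear and nearly linear lower bounds hold for exact mixtures, exact real answers and all adaptive randomized algorithms. They rest on a reduction from locating a planted diagonal entry by matrix–vector products.

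## 1 Introduction

The cost of sampling from $p_*\propto e^{-U}$ on $\mathbb R^d$ usually grows with $d$. Freund et al. (2022) removed this dependence for a class of log-concave posteriors by simulating the diffusion of the prior exactly. Huang et al. (2024) extended this Langevin algorithm with prior diffusion (LAPD) to targets with a log-Sobolev constant $\alpha_*$.

Their concrete non-log-concave example is the mixture $\frac1K\sum_i\mathcal N(\mu_i,I)$ with $\|\mu_i\|\le R$. For it they obtain KL error $\epsilon$ in $\tilde O(K^4R^4/(\alpha_*^2\epsilon))$ steps. Since $\alpha_*^{-1}\le\mathrm{poly}(R)e^{4R^2}$ (Chen et al., 2021), the cost is bounded by a function of $K$ and $R$ alone. This raises the question:

> *Once the dimension is removed, how must the cost of sampling a Gaussian mixture depend on the number of components?*

Our contributions are as follows.

- On the equal-weight class of Huang et al., with $R\ge K$, the dimension-independent query complexity is $\Theta(K)$.
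- With arbitrary weights, $K^{1-o(1)}$ queries are needed as soon as $R^2/\log K\to\infty$, already in dimension at most $\log K$. Hence no guarantee of the form $K^be^{o(R^2)}$ with $b<1$ is possible.
- This condition on $R$ is sharp. When $R^2/\log K$ is bounded, a tempered and Metropolis-adjusted prior diffusion saves a power of $K$.

## 2 Related Work

**Samplers for mixtures.** Ge et al. (2018) sample Gaussian location mixtures by simulated tempering, in time polynomial in $d$, $R$ and the inverse of the smallest weight. Vacher et al. (2025) allow unequal covariances in fixed dimension. The closest dimension-independent result is due to Vence-Nogueira (2026), who shows that $R$-log-Lipschitz tilts of a Gaussian cost $\Theta(Re^{R^2/8})$ value queries. His upper bound covers our targets but gains nothing from small $K$.

**Lower bounds.** The non-log-concave lower bounds of Ge et al. (2018), He and Zhang (2025), Zhou and Suzuki (2026) and Vence-Nogueira (2026) modify a potential inside a hidden region. Their targets are not exact location mixtures. Chewi et al. (2023) treat Gaussians with unknown covariance. We know of no earlier published lower bound that grows with $K$ for exact unit-covariance mixtures.

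**Techniques.** Our lower bounds use truncated likelihood ratios for matrix–vector queries, as in Simchowitz et al. (2018), and a rotation argument in the spirit of Chewi et al. (2023). They also use the high rank of nearly diagonal matrices (see Alon, 2009) and the lattice spheres of Behrend (1946).

Our sampler combines umbrella sampling (Torrie and Valleau, 1977), prior-reversible proposals (Cotter et al., 2013) and regeneration at an artificial state (Brockwell and Kadane, 2005). The comparison between a power of a mixture and a mixture of powers appears in Ge et al. (2018). Vence-Nogueira (2026) also mixes the target with the prior and searches for the normalizing constant.

## 3 Problem Setup and Preliminaries

**Notations.** Let $\gamma=\mathcal N(0,I_d)$, and write $q(g)=\int g\,dq$. The density of $\mathcal N(\mu,I)$ relative to $\gamma$ is $E_\mu(x)=\exp(\langle\mu,x\rangle-\|\mu\|^2/2)$. The letters $c,C,K_0,n_0$ denote absolute positive constants, and $\tilde O$ hides logarithmic factors. Throughout,
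$$k=\log K,\qquad \rho=R^2/\log K.$$

**Problem setup.** The target is
$$p_*=\sum_{i=1}^K\nu_i\,\mathcal N(\mu_i,I)=F\gamma,\qquad F=\sum_i\nu_iE_{\mu_i},\qquad\|\mu_i\|\le R,$$
where $\nu$ is a probability vector and the means may coincide. As in Huang et al., we write $p_*\propto\exp(-f(x)-\|x\|^2/2)$, so that $f=-\log F$ up to an additive constant.

A sampler knows $d,K,R$. It may adaptively request the exact pair $(f(x),\nabla f(x))$ at any point. Computation and randomness are free. Define
$$Q_\epsilon(K,R)=\sup_d\ \inf_{\text{samplers}}\ \sup_f\ \mathbb E[\text{number of queries}],$$
where the sampler must have total variation (TV) error at most $\epsilon$ on every target. Define $Q^{\rm eq}_\epsilon$ in the same way with all $\nu_i=1/K$. By Pinsker's inequality, lower bounds at TV error $1/2$ also apply at KL error $1/2$.

**Tempered excursions of the prior diffusion.** For $K\ge3$ and $\rho\ge4$, set
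$$a=e^{-1/R^2},\qquad L=\lceil R^2\log R\rceil,\qquad\beta=\frac2{\rho-2},\qquad\Lambda=K^{1-2/\rho},$$
$$\mathcal S=\{\sqrt\beta\}\cup\{a^l:0\le l<L,\ a^l\ge\sqrt\beta\}.$$
For a scale $\zeta>0$, define
$$G(x)=\max\Big\{1,\ K^{\beta-1}\max_{s\in\mathcal S}\big(\zeta F(x/s)\big)^{s^2}\Big\},\qquad\omega(x)=\frac{\zeta F(x)}{2G(x)}.$$

An *excursion* starts at $X_0\sim\gamma$. From a state $x$, it does one of three things:

- With probability $1/2$, it proposes $y\sim\mathcal N(ax,(1-a^2)I)$, which is the prior diffusion run for time $R^{-2}$. It accepts with probability $\min\{1,G(y)/G(x)\}$.
- With probability $1/(2G(x))$, it ends.
- Otherwise, it stays at $x$.

The weight of the excursion is $S=\sum_t\omega(X_t)$.

> **Algorithm 1.** Let $T=\lceil8100L^2\Lambda/\epsilon^2\rceil$.
>
> 1. For $j=0,1,\dots$, run $T$ excursions at the scale $\zeta_j$ defined by $\zeta_jF(x)=2^je^{f(0)-f(x)-R^2/2}$. Stop at the first $j$ for which their average weight is at least $1/4$.
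> 2. Run $T$ fresh excursions at that scale. Return one of their states, counted with multiplicity and chosen with probability proportional to $\omega$.

**Main difficulties.** A mixture density is real analytic, so no component can be hidden in an unqueried region. Every answer depends on every component, and nearby queries reveal high derivatives. A lower bound must therefore hide one component exactly behind randomness in the others. A linear bound must do so with only a constant number of components per query. In the other direction, a sublinear sampler has too few queries to visit all the components.

## 4 Theoretical Results

**Linear complexity for equal weights.**

**Theorem 4.1.** *For all $K$ and $R$, we have $Q_0(K,R)\le2K$. If $K\ge K_0$ and $R\ge K$, then*
$$Q^{\rm eq}_{1/2}(K,R)\ge cK.$$

The upper bound is the classical method of Prony (1795), which recovers the whole mixture. The lower bound says that one rough sample costs as much, up to a constant, as recovering every parameter. It holds even when the normalizing constant is known.

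**Lower bounds at logarithmic radius.**

**Theorem 4.2.** *Let $K\ge K_0$. If $\rho\ge e^{20}$, then*
$$Q_{1/2}(K,R)\ge K^{1-10/\log\rho}\,e^{-6\sqrt{\log K}},$$
*with hard instances in dimension at most $\log K$. For every $\rho\ge4$, we also have $Q_{1/2}(K,R)\ge c\sqrt K/(\log K)^{1/4}$.*

**A sublinear sampler.**

**Theorem 4.3.** *Let $K\ge3$, $\rho\ge4$ and $\epsilon\in(0,1)$. Algorithm 1 uses only values of $f$ and has TV error at most $\epsilon$. In every dimension, its expected number of queries is at most*
$$CR^{11}\epsilon^{-2}K^{1-2/\rho}.$$

**Corollary 4.4.** *Let $K\to\infty$ and $R=R(K)$. Then $Q_{1/2}(K,R)=K^{1-o(1)}$ if and only if $R^2/\log K\to\infty$.*

*Proof.* Sufficiency follows from Theorems 4.1 and 4.2. Conversely, suppose $\rho\le\rho_0$ along a subsequence, where $\rho_0\ge4$. Monotonicity in $R$ and Theorem 4.3 give $Q_{1/2}=\tilde O(K^{1-2/\rho_0})$ along it. ∎

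| Reference | Setting | Queries |
|---|---|---|
| Ge et al. (2018) | arbitrary weights | $\mathrm{poly}(d,R,1/\min_i\nu_i)$ |
| Huang et al. (2024) | equal weights | $\mathrm{poly}(K)\,e^{O(R^2)}$ |
| Vence-Nogueira (2026) | arbitrary weights | $O(Re^{R^2/8})$ |
| Theorem 4.1 | equal weights, $R\ge K$ | $\Theta(K)$ |
| Theorems 4.1 and 4.2 | arbitrary weights, $\rho\to\infty$ | $K^{1-o(1)}$ |
| Theorem 4.3 | arbitrary weights, fixed $\rho\ge4$ | $\tilde O(K^{1-2/\rho})$ |

*Table 1: Query complexity at constant accuracy.*

### 4.1 Proof sketch

**Hiding a diagonal entry.** Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and independent $\mathcal N(0,1)$ entries above it. Let $J$ be independent and uniform on $\{1,\dots,n\}$, and put
$$A=W+e_Je_J^\top.\tag{1}$$

**Lemma 4.5.** *An algorithm that makes at most $N$ adaptive queries $u\mapsto Au$ outputs $J$ with probability at most $\sqrt{e(24N+1)/n}$.*

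The diagonal carries no noise, so one general linear measurement of $A$ could reveal $J$. However, $N$ products give only measurements of rank at most $2N$. These cannot isolate many diagonal entries from the rest of the matrix.

**Encoding the matrix in a mixture.** For Theorem 4.1, $A$ perturbs the Gram matrix of the means. The mean $\mu_J$ is repeated many times, and its slightly larger norm exactly cancels this multiplicity in $f$.

For Theorem 4.2, $A$ determines the weights of components placed at midpoints of points on a sphere. Midpoints of distinct points lie strictly inside the sphere. They have little mass under $p_*$, but they dominate the oracle's answers.

**Lemma 4.6.** *Let $v_1,\dots,v_n$, with $n\ge n_0$, have norm $R$ and pairwise distances at least $D$, where $e^{D^2/8}\ge50n^2\sqrt{\log n}$. If the set $\{(v_i+v_j)/2\}$ has at most $K$ elements, then $Q_{1/2}(K,R)\ge cn$.*

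Generic points have about $n^2/2$ midpoints. Lattice points on a sphere can have only $n^{1+o(1)}$, which gives the nearly linear bound.

**Covering the path from the target to the prior.** The prior diffusion carries $p_*$ to $\gamma$ through the laws $F_s\gamma$, where $F_s=\sum_i\nu_iE_{s\mu_i}$. We cannot evaluate $F_s$, but $G$ dominates it and has small mass. Write $\zeta_-=\min\{1,\zeta\}$.

**Lemma 4.7.** *We have $\gamma(G)\le(L+2)\max\{1,\zeta\}$. Moreover, $F_{a^l}\le\Lambda G/\zeta_-$ for $0\le l<L$.*

Using this path as a flow, as in Thomson's principle, controls the variance of an excursion.

**Lemma 4.8.** *For measurable $\phi\ge0$, we have $\mathbb E\sum_t\phi(X_t)=2\gamma(G\phi)$. Moreover, $\mathbb ES=\zeta$ and $\mathbb ES^2\le81L^2\Lambda\zeta^2/\zeta_-$.*

### 4.2 Discussion on specific examples

**Trading components against radius.** At $R^2=8\log K$, both Prony's method and the bound $Re^{R^2/8}$ give about $K$ queries, whereas Algorithm 1 uses $\tilde O(K^{3/4})$. More generally, completing the square gives
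$$K^{1-2/\rho}\le K^b\,e^{(1-b)^2R^2/8}\qquad(0\le b\le1).$$
For every $b<1$, some factor exponential in $R^2$ is unavoidable. To see this, apply Theorem 4.2 with a fixed $\rho\ge e^{20}$ satisfying $10/\log\rho<1-b$.

**Inexact oracles.** The exponent in Theorem 4.3 is optimal for every fixed $\rho\ge4$ if small errors are allowed. Call an oracle *$\delta$-accurate* if it returns fixed functions that are uniformly within $\delta$ of $f$ and $\nabla f$.

**Proposition 4.9.** *Fix $\rho\ge4$. Let $K\to\infty$ and $\delta\to0$ with $\delta=K^{-o(1)}$. With a worst-case $\delta$-accurate oracle, the complexity at TV error $1/2$ is $K^{1-2/\rho+o(1)}$, for both equal and arbitrary weights.*

## 5 Conclusions and Future Work

The dimension-independent guarantee for Gaussian mixtures can be improved to linear in $K$. A smaller power of $K$ is attainable exactly when $R=O(\sqrt{\log K})$.

Two cases remain open for exact oracles. For fixed $\rho>4$, our upper and lower exponents do not match, although Proposition 4.9 suggests that $1-2/\rho$ is correct. For equal weights, we have not shown that nearly linear cost persists down to radius $K^{o(1)}$.

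## Appendix A. Proof of Lemma 4.5

For a subspace $U\subset\mathbb R^n$, let
$$\mathcal V(U)=\mathrm{span}\{uy^\top+yu^\top:u\in U,\ y\in\mathbb R^n\}.$$
Its elements have rank at most $2\dim U$. Knowing $A$ on $U$ is equivalent to knowing $\langle H,A\rangle$ for all $H\in\mathcal V(U)$.

Put $\hat H=(2H_{ij})_{i<j}$ and $\xi=(W_{ij})_{i<j}$, so that
$$\langle H,A\rangle=\langle\hat H,\xi\rangle+H_{JJ}.$$
Say that $U$ *exposes* $i$ if $|H_{ii}|>\|\hat H\|$ for some $H\in\mathcal V(U)$.

**Step 1: a subspace of dimension at most $N$ exposes at most $24N$ indices.** Let $\mathcal I$ be the set of exposed indices. Give $\mathcal V(U)$ the Euclidean norm
$$\|H\|_\sigma^2=\|\hat H\|^2+\sigma^2\sum_iH_{ii}^2.$$
For small enough $\sigma>0$, each functional $H\mapsto H_{ii}$ with $i\in\mathcal I$ has norm greater than one.

Let $H$ be a standard Gaussian element of the span of the Riesz representers of these functionals. Then $\mathbb E\|\hat H\|^2\le|\mathcal I|$. For $i\in\mathcal I$, the entry $H_{ii}$ is a centered Gaussian of variance at least one.

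Since $\operatorname{rank}H\le2N$, the Eckart–Young theorem shows that $\|\operatorname{diag}(H)-H\|_F^2$ is at least the sum of all but the $2N$ largest values of $H_{ii}^2$. Therefore
$$\tfrac12\|\hat H\|^2=\|\operatorname{diag}(H)-H\|_F^2\ge\sum_{i\in\mathcal I}\min\{H_{ii}^2,3\}-6N.$$
For $z\sim\mathcal N(0,1)$, we have $\mathbb E\min\{z^2,3\}\ge\mathbb E(z^2-z^4/12)=3/4$. Taking expectations gives $|\mathcal I|/2\ge3|\mathcal I|/4-6N$, as required.

**Step 2: change of measure.** We may assume that the algorithm is deterministic. Let $U_t$ be the span of its first $t$ queries. Let $\mathbb P_i$ be the law of the run given $J=i$, and let $\mathbb P_0$ be its law on the matrix $W$.

Let $\Omega_i$ be the event that $U_N$ exposes $i$ or that the output is $i$. Step 1 gives
$$\sum_i\mathbb P_0(\Omega_i)\le24N+1.$$
Fix $i$, and stop the run just before the first query that would expose $i$. The stopped transcript determines $\Omega_i$.

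Let $\mathcal W_t=\{\hat H:H\in\mathcal V(U_t)\}$. While $i$ is unexposed, there is a unique $b_t\in\mathcal W_t$ such that $H_{ii}=\langle\hat H,b_t\rangle$ on $\mathcal V(U_t)$. It satisfies $\|b_t\|\le1$, and its projection onto $\mathcal W_{t-1}$ is $b_{t-1}$.

The first $t$ answers are equivalent to a vector in $\mathcal W_t$. This vector is $\Pi_{\mathcal W_t}\xi$ under $\mathbb P_0$, and $\Pi_{\mathcal W_t}\xi+b_t$ under $\mathbb P_i$. Given the past, its new component $Y_t\in\mathcal W_t\ominus\mathcal W_{t-1}$ is Gaussian with identity covariance. The mean of $Y_t$ is $0$ under $\mathbb P_0$ and $h_t=b_t-b_{t-1}$ under $\mathbb P_i$.

The likelihood ratio of the stopped transcript is thus
$$\mathcal L=\exp\sum_t\big(\langle h_t,Y_t\rangle-\|h_t\|^2/2\big),\qquad\sum_t\|h_t\|^2\le1.$$
The exponential martingale with increments $2h_t$ has mean one, so $\mathbb E_0\mathcal L^2\le e$. By Cauchy–Schwarz, $\mathbb P_i(\Omega_i)\le\sqrt{e\,\mathbb P_0(\Omega_i)}$. Averaging over $i$ and applying Jensen's inequality proves the lemma. ∎

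## Appendix B. Lower bounds for exact oracles

We repeatedly use the following truncation. Suppose a sampler has TV error at most $1/2$ and expected cost at most $Q$. Cut it off after $N=\lfloor10Q\rfloor$ queries. By Markov's inequality, its error is then at most $0.6$. An event of target probability at least $0.9-o(1)$ therefore has output probability at least $0.3-o(1)$.

A simulator that encounters invalid data returns an arbitrary index.

### B.1 Proof of Theorem 4.1

**Upper bound.** Merge equal means and write $e^{-f(x)}=\sum_ic_ie^{\langle\mu_i,x\rangle}$ with $c_i>0$. For $y\sim\gamma$, the numbers $z_i=e^{\langle\mu_i,y\rangle}$ are almost surely distinct. Queries at $ty$, for $0\le t<2K$, give
$$\sum_ic_iz_i^t\qquad\text{and}\qquad\sum_ic_i\mu_iz_i^t.$$
Vandermonde matrices with distinct nodes are invertible, so a measure with at most $K$ atoms is determined by its first $2K$ moments. This determines the pairs $(c_i,z_i)$. The second set of sums then determines the $\mu_i$. Finally $\nu_i\propto c_ie^{\|\mu_i\|^2/2}$, so we can sample exactly.

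**The hard instance.** Let $n=\lfloor K/10\rfloor$, $m=K-n+1$ and $\lambda=2\log m$. With $A$ as in (1), set
$$\Gamma=n^2I+\lambda A=n^2(I+\Delta).$$
Call $A$ *good* if $\|A\|_F\le10n$. This has probability at least $0.99$ by Markov's inequality. For good $A$, we have $\|\Delta\|_F\le10\lambda/n=o(n^{-1/2})$, so $\Gamma\succ0$.

Take $d\ge4n$, to be chosen below. Let $B\in\mathbb R^{d\times n}$ be $\Gamma^{1/2}$ padded with zero rows. Let $O$ be a Haar orthogonal matrix, and put $\mu_i=OBe_i$. Then
$$\|\mu_i\|^2=n^2+\lambda\mathbf 1_{i=J}\le K^2.$$

List $\mu_J$ exactly $m$ times and every other mean once. This gives an equal-weight mixture of $K$ components. Since $me^{-\lambda/2}=1$,
$$F(x)=K^{-1}e^{-n^2/2}\sum_{i=1}^ne^{\langle\mu_i,x\rangle}.$$
The answer at $x$ is therefore determined by $\mathbf 1^\top u$ and $OBu$, where $u=\exp(B^\top O^\top x)$ entrywise.

If $X\sim\mathcal N(\mu_J,I)$ and $i\ne J$, then $\langle\mu_J-\mu_i,X\rangle$ is Gaussian with mean $(1+o(1))n^2$ and standard deviation at most $2n$. Since $m/K\ge0.9$, the largest coordinate of $B^\top O^\top X$ has index $J$ with probability at least $0.9-o(1)$ under $p_*$.

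**Simulation by matrix–vector products.** Consider a truncated sampler. We may assume $N<n$. Let $g_1,\dots,g_n$ be the first columns of another Haar orthogonal matrix. Suppose for now that the simulator is given the $n\times n$ matrix $Z$ with rows $g_t^\top B$.

The simulator generates $O$ lazily. At each moment, $O$ is defined on a subspace $\mathcal D$. This subspace is spanned by the $g_t$ used so far and by the vectors $Bu$ for which $\Gamma u$ has been requested. Its elements are stored as formal combinations of these vectors.

The simulator can compute $B^\top y$ for every $y\in\mathcal D$. It can also compute all inner products among the spanning vectors and the $g_t$, because
$$\langle g_t,Bu\rangle=(Zu)_t,\qquad\langle Bu',Bu\rangle=u'^\top\Gamma u.$$

Given its restriction to $\mathcal D$, a Haar matrix is a uniformly random isometry from $\mathcal D^\perp$ to $(O\mathcal D)^\perp$. So a query $x$ can be answered with the correct law in two steps.

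1. If $x\notin O\mathcal D$, take the next unused $g_t$. Let $O$ map its normalized component in $\mathcal D^\perp$ to the normalized component of $x$ in $(O\mathcal D)^\perp$. Given the past, $g_t$ is uniform on the unit sphere of a space containing $\mathcal D^\perp$, so the first of these vectors is uniform, as required. Now $O^\top x\in\mathcal D$, and $u$ can be computed.
2. Obtain $\Gamma u$ from one product with $A$. If $Bu\notin\mathcal D$, map its normalized component in $\mathcal D^\perp$ to a uniform unit vector in $(O\mathcal D)^\perp$. Now $OBu$ is known.

Apply step 1 once more to the output $X$, and return the index of the largest coordinate of $B^\top O^\top X$. This uses at most $N$ products and $N+1\le n$ of the vectors $g_t$. For each good $A$, it succeeds with probability at least $0.3-o(1)$.

**Removing the side information.** We have $Z=\Xi\Gamma^{1/2}$, where $\Xi$ is an $n\times n$ corner of a Haar orthogonal matrix. For fixed $n$ and $d\to\infty$, the matrix $\sqrt d\,\Xi$ converges in TV to a matrix of independent standard Gaussians (Jiang, 2006). Choose $d$ so that the distance is at most $1/n$.

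For good $A$,
$$\mathrm{KL}\big(\mathcal N(0,\Gamma)^{\otimes n}\,\|\,\mathcal N(0,n^2I)^{\otimes n}\big)=\tfrac n2\big(\operatorname{Tr}\Delta-\log\det(I+\Delta)\big)\le\tfrac n2\|\Delta\|_F^2=o(1).$$
Thus $Z$ can be replaced by a matrix of independent $\mathcal N(0,n^2/d)$ entries, at a cost of $o(1)$ in success probability. The simulator can draw that matrix itself.

It now finds $J$ from $N$ products with probability at least $0.99(0.3-o(1))\ge1/4$. Lemma 4.5 gives $24N+1\ge n/(16e)$, and hence $Q\ge N/10\ge cK$. ∎

### B.2 Proof of Lemma 4.6

Let $b=\sqrt{6\log n}$ and $M=A+b(\mathbf 1\mathbf 1^\top-I)$. With probability at least $1-1/n$, all off-diagonal entries of $M$ lie in $[0,2b]$. On this event, define
$$e^{-f(x)}=u^\top Mu,\qquad u_i=e^{\langle v_i,x\rangle/2}.$$
Its gradient is $\sum_iv_iu_i(Mu)_i$. One product with $A$ therefore answers a query.

The target is a mixture with means $(v_i+v_j)/2$. After merging equal means, it has at most $K$ components. Since
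$$\|(v_i+v_j)/2\|^2=R^2-\|v_i-v_j\|^2/4,$$
the ordered pair $(i,j)$ has weight proportional to $M_{ij}e^{-\|v_i-v_j\|^2/8}$.

The pair $(J,J)$ contributes $1$, and the other diagonal pairs contribute $0$. The remaining pairs contribute at most $2bn^2e^{-D^2/8}\le0.1$ in total. So $\mathcal N(v_J,I)$ has weight at least $0.9$. A sample from this component is closer to $v_J$ than to every other $v_i$, except with probability at most $ne^{-D^2/8}=o(1)$.

Run the truncated sampler and return the index of the nearest $v_i$. For $n\ge n_0$, this finds $J$ with probability at least $1/4$. Lemma 4.5 gives $Q\ge cn$. ∎

### B.3 Proof of Theorem 4.2

Set
$$q=\Big\lfloor\min\big\{\sqrt{\rho/24},\,e^{\sqrt k}\big\}\Big\rfloor,\qquad d=\Big\lfloor\frac k{\log(2q)}\Big\rfloor\le k.$$
The grid $\{1,\dots,q\}^d$ has at most $(2q)^d\le K$ midpoints. Its squared norms are integers in $[1,dq^2]$. Some sphere centered at the origin therefore contains at least $q^d/(dq^2)$ grid points.

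The number of $z\in\mathbb Z^d$ with $\|z\|^2\le d$ is at most $e^d\big(\sum_{j\in\mathbb Z}e^{-j^2}\big)^d\le5^d$. Greedy selection thus gives $n$ grid points on that sphere, at pairwise distances greater than $\sqrt d$, where
$$K\ge n\ge\frac{q^d}{5^d\,dq^2}\ge\frac K{2\cdot10^d\,dq^3}.$$
The last inequality uses $(2q)^{d+1}\ge K$.

The sphere has radius at most $q\sqrt d$. After scaling it to radius $R$, the distances are at least $D=R/q\ge\sqrt{24k}$. Hence $e^{D^2/8}\ge K^3\ge50n^2\sqrt{\log n}$.

Since $\rho\ge24^2$, we have $2q\ge\min\{\rho^{1/4},e^{\sqrt k}\}$. It follows that $d\le4k/\log\rho+\sqrt k$. Together with $\log q\le\sqrt k$, this gives
$$\log(K/n)\le\frac{10k}{\log\rho}+5.4\sqrt k+\log(2k).$$
In particular, $n\ge n_0$ when $\rho\ge e^{20}$ and $K\ge K_0$. Lemma 4.6 proves the first claim.

For the second claim, take $v_i=Re_i$ and $n=\lfloor\sqrt K/(8k^{1/4})\rfloor$. There are at most $n^2\le K$ midpoints, and $e^{D^2/8}=e^{R^2/4}\ge K\ge50n^2\sqrt{\log n}$. Lemma 4.6 applies again. ∎

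## Appendix C. Analysis of Algorithm 1

### C.1 Proof of Lemma 4.7

For $0<s\le1$, we have $E_\mu(x/s)^{s^2}=E_{s\mu}(x)$. Concavity and subadditivity of $t\mapsto t^{s^2}$ give
$$F_s(x)\le F(x/s)^{s^2}\le\sum_i\nu_i^{s^2}E_{s\mu_i}(x).\tag{2}$$
For $s\in\mathcal S$, the right side has $\gamma$-integral at most $K^{1-s^2}\le K^{1-\beta}$. Since $|\mathcal S|\le L+1$, the bound on $\gamma(G)$ follows.

The choice of $\beta$ gives, for every $\theta\in[0,1]$,
$$\theta(1-\beta)k+\theta(1-\theta)\frac{\beta R^2}2=2k\theta-\frac{\beta R^2\theta^2}2\le\frac{2k^2}{\beta R^2}=\log\Lambda.\tag{3}$$
For $s\in\mathcal S$, inequality (2) and the case $\theta=1$ of (3) yield
$$F_s\le K^{1-\beta}G/\zeta_-\le\Lambda G/\zeta_-.$$

Now let $s=\theta\sqrt\beta$ with $\theta<1$. Using $E_{\theta\mu}=E_\mu^\theta\,e^{\theta(1-\theta)\|\mu\|^2/2}$ and concavity,
$$F_s\le F_{\sqrt\beta}^{\,\theta}\,e^{\theta(1-\theta)\beta R^2/2}\le\big(K^{1-\beta}G/\zeta_-\big)^\theta e^{\theta(1-\theta)\beta R^2/2}\le\Lambda G/\zeta_-.$$
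The last step uses (3) and $G/\zeta_-\ge1$. ∎

### C.2 Proof of Lemma 4.8

Let $P$ be the sub-Markov kernel of an excursion. It is self-adjoint on $L^2(G\gamma)$, whose inner product we denote by $\langle\cdot,\cdot\rangle_G$. Let $X\sim\gamma$, and let $Y$ be a proposal from $X$. For bounded $g$,
$$\mathcal E(g):=\langle g,(I-P)g\rangle_G=\tfrac12\gamma(g^2)+\tfrac14\mathbb E\big[\min\{G(X),G(Y)\}(g(X)-g(Y))^2\big].$$

**Occupation measure.** The decreasing limit $h=\lim_tP^t1$ satisfies $Ph=h$. Hence $\mathcal E(h)=0$, and $h=0$ almost everywhere. Since $1-P1=1/(2G)$,
$$\mathbb E\sum_t\phi(X_t)=2\sum_t\langle1-P1,P^t\phi\rangle_G=2\langle1-h,\phi\rangle_G=2\gamma(G\phi).$$
Taking $\phi=\omega$ gives $\mathbb ES=\zeta$.

**A flow bound.** We have $\mathbb E[F_s(X)g(Y)]=\gamma(F_{as}g)$. Telescoping gives
$$p_*(g)=\sum_{l<L}\mathbb E\big[F_{a^l}(X)(g(X)-g(Y))\big]+\gamma(F_{a^L}g).\tag{4}$$
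By joint convexity of $(u,v)\mapsto u^2/v$ and a Gaussian integral,
$$\mathbb E\frac{F_s(X)^2}{F_s(Y)}\le\sum_i\nu_ie^{2(1-a)s^2\|\mu_i\|^2}\le e^2.$$
Lemma 4.7 then gives, for $l<L$,
$$\mathbb E\frac{F_{a^l}(X)^2}{\min\{G(X),G(Y)\}}\le(1+e^2)\frac\Lambda{\zeta_-}.$$
Also, $\gamma(F_{a^L}^2)\le e^{a^{2L}R^2}\le e$. Applying Cauchy–Schwarz to each term of (4), we obtain
$$p_*(g)^2\le\mathcal R\,\mathcal E(g),\qquad\mathcal R=81L^2\Lambda/\zeta_-.\tag{5}$$

**Second moment.** The function $\omega$ is bounded because $1\in\mathcal S$. For $0<r<1$, put $g_r=\sum_tr^tP^t\omega$. Then
$$\langle\omega,g_r\rangle_G=\langle g_r,(I-rP)g_r\rangle_G\ge r\,\mathcal E(g_r),\qquad\langle\omega,g_r\rangle_G=\tfrac\zeta2\,p_*(g_r).$$
Combining these with (5) gives $\langle\omega,g_r\rangle_G\le\zeta^2\mathcal R/(4r)$. By the Markov property and the occupation formula,
$$\mathbb ES^2\le2\,\mathbb E\sum_t\omega(X_t)\sum_{t'\ge t}\omega(X_{t'})=4\lim_{r\uparrow1}\langle\omega,g_r\rangle_G\le\zeta^2\mathcal R.\qquad∎$$

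### C.3 Proof of Theorem 4.3

Since $F(0)\in[e^{-R^2/2},1]$, we have $\zeta_0\in[e^{-R^2/2},1]$. Let $\sigma=\epsilon/10$. By Lemma 4.8, the average weight $\bar S$ of a batch has mean $\zeta$ and variance at most $\sigma^2\zeta^2/\zeta_-$.

**Choice of scale.** By Chebyshev's inequality, a stage with $\zeta\le1/8$ stops the search with probability at most $64\sigma^2\zeta$. These probabilities sum to at most $16\sigma^2$. A stage with $\zeta\ge1/2$ fails to stop the search with probability at most $8\sigma^2\le1/4$.

**Accuracy.** Suppose the chosen scale exceeds $1/8$. For a measurable set $\Omega$, let $\bar S_\Omega$ be the contribution to the final $\bar S$ from states in $\Omega$. Lemma 4.8 gives $\mathbb E\bar S_\Omega=\zeta p_*(\Omega)$. The output lies in $\Omega$ with probability $\mathbb E[\bar S_\Omega/\bar S]$, and
$$\Big|\mathbb E\frac{\bar S_\Omega}{\bar S}-p_*(\Omega)\Big|\le\mathbb E\Big|1-\frac{\bar S}\zeta\Big|\le\sqrt8\,\sigma.$$
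The total TV error is at most $16\sigma^2+\sqrt8\,\sigma\le\epsilon$.

**Cost.** One evaluation of $G$ takes at most $L+1$ queries. By Lemmas 4.7 and 4.8, a batch costs $O(TL^2\max\{1,\zeta\})$ queries in expectation.

There are $O(R^2)$ stages with $\zeta\le1$. The $i$-th stage after these has $\zeta\le2^i$ and is reached with probability at most $4^{-i}$. The expected total, including the final batch, is therefore
$$O(R^2TL^2)=O(R^{10}\log^4\!R\cdot\Lambda/\epsilon^2).\qquad∎$$

## Appendix D. Proof of Proposition 4.9

**Upper bound.** Run Algorithm 1 with the inexact values. The resulting function $G'\ge1$ is within a factor $e^{2\delta}$ of $G$. Lemma 4.7 thus holds for $G'$ up to this factor, and so does Lemma 4.8 with the weights $\zeta F/(2G')$.

The computed weights are within a factor $e^{2\delta}$ of these. For small $\delta$, this changes the Chebyshev bounds in Section C.3 by constant factors. It changes the final selection probabilities by a factor of at most $e^{4\delta}$. Taking $\epsilon$ to be a small constant gives the upper bound.

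**Lower bound.** Fix $\eta\in(0,1)$. Let $d=\lceil k^2\rceil$, $n=\lfloor K/10\rfloor$ and $s=\sqrt{2(1-\eta)k/d}$.

A coordinate of a uniform unit vector $v\in\mathbb R^d$ has density proportional to $(1-t^2)^{(d-3)/2}$. We use the standard cap estimates
$$\mathbb P(v_1\ge t)\le e^{-dt^2/2}\quad(t\ge0),\qquad\mathbb P(v_1\ge s+1/d)\ge K^{-1+\eta-o(1)}.$$
The second follows by integrating the density over $[s+1/d,\,s+2/d]$.

Draw $n$ independent uniform unit vectors $u_i$. A fixed unit vector has inner product below $s+1/d$ with all of them with probability at most $\exp(-K^{\eta-o(1)})$. Take a union bound over a $1/d$-net of the sphere of size at most $(3d)^d$. It shows that we can fix the $u_i$ so that
$$\max_i\langle u_i,x\rangle\ge s\|x\|\qquad\text{for all }x.$$

Put $r^2=R^2-2\log(2RK/\delta)$, so that $r^2/R^2\to1-2/\rho$. Take the equal-weight mixture of the $n$ means $ru_i$ and $K-n$ copies of $Rv$, where $v$ is a uniform unit vector.

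Suppose $R\langle v,x\rangle\le rs\|x\|$. Then the copies of $Rv$ together contribute to $F(x)$ at most $\delta/(2R)$ times the largest other term. Omitting them changes $f$ and $\nabla f$ by at most $\delta$. Let the oracle omit them at such points and answer exactly elsewhere. For a fixed $x$, the condition fails with probability at most
$$p=K^{-(1-\eta)(1-2/\rho)+o(1)}.$$

Compare the truncated sampler with its run on the first $n$ components alone, which is independent of $v$. The two runs agree except with probability at most $Np$.

Now consider the event $\{\langle v,X\rangle\ge R/2,\ \|X\|\le2\sqrt d\}$. Its probability is at least $0.9-o(1)$ under the target. It is at most $e^{-R^2/32}$ for any $X$ independent of $v$. Hence $Np\ge0.3-o(1)$. Letting $\eta\downarrow0$ completes the proof. ∎
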